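# Sample Amplification for Gaussian Mixtures: The Cost of One Hidden Variable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sample amplification asks for a procedure that turns $n$ independent observations from an unknown distribution into $n+m$ observations that no test can distinguish from a real sample. For a $d$-dimensional Gaussian with unknown mean, this is possible once $n$ is of order $\sqrt d$, far below the $d$ observations needed for learning. We show that one hidden class label removes almost all of this advantage. For mixtures of a fixed number $k\ge2$ of identity-covariance Gaussians, with arbitrary means and weights, one extra observation can be produced if and only if $n$ is at least of order $d/\log^2d$. More generally, for $n$ up to a constant fraction of $d$, the optimal number of extra observations is $\sqrt n\exp\{-\Theta(\sqrt{d/n})\}$, up to rounding. When $k$ grows at most as a small power of $d$, we determine the threshold within a factor of order $\log k$. Our amplifier regenerates a fitted cluster, using two noisy copies of the data to guide each other. The lower bound holds for all amplifiers. If the hidden variable is Gaussian instead of discrete, a number of observations independent of $d$ suffices.

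*Keywords:* Bootstrap, Gaussian mixture, latent variable, Le Cam deficiency, sample amplification, synthetic data.

## 1 Introduction

Datasets are often enlarged with artificial observations, and it is natural to ask when the enlarged set can pass for a real one. Axelrod, Garg, Sharan and Valiant (2020) formalized this question as *sample amplification*. An amplifier receives $n$ independent draws from an unknown distribution $P$ and returns $n+m$ points. Its output must fool a verifier who knows $P$ but has not seen the input. One may learn $P$ and draw from the fitted model, as in the parametric bootstrap. However, amplification can be possible long before learning is.

Early work established this separation for two basic classes. Axelrod et al. (2020) showed that $\Theta(\sqrt d)$ observations are necessary and sufficient for amplifying a distribution on $d$ symbols, or a $d$-dimensional Gaussian with known covariance. Learning takes $\Theta(d)$ observations in both cases. They raised the problem of finding tight bounds for other natural classes. Later, Axelrod, Garg, Han, Sharan and Valiant (2024) developed general methods for exponential families and product models, based on sufficient statistics and random shuffling. They also gave classes, such as Gaussians supported on an unknown subspace, for which amplification is no easier than learning.

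Neither analysis covers the simplest Bayesian network with a hidden variable: an unobserved label with $d$ conditionally independent Gaussian features. This model has no low-dimensional sufficient statistic, and its coordinates are dependent. For two components, the available bounds on the amplification threshold are $\Omega(\sqrt d)$, inherited from a single Gaussian, and $\tilde O(d)$, obtained by learning the mixture (Ashtiani et al., 2020). To our knowledge, even the correct power of $d$ was unknown.

A separate literature studies when the labels of a high-dimensional mixture can be recovered (Banks et al., 2018; Ndaoud, 2022; Even et al., 2024). For $n\le d$, recovery begins when the squared separation is of order $\sqrt{d/n}$. These results do not settle amplification, because an amplifier need not recover labels and may modify every observation.

In this paper, we determine the amplification threshold of Gaussian mixtures by comparing two scales. Clustering leaves a squared error of order $\sqrt{d/n}$ in the mean of an artificial point. A sample of size $n$ can hide a squared error of order $\log n$. The two balance at $n\asymp d/\log^2d$. Our contributions are as follows.

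1. We construct an amplifier that produces $\lfloor\sqrt n\,e^{-C\sqrt{d/n}}\rfloor$ extra observations for fixed $k$ and $n\le d$. It needs no assumption on the separation, size or weights of the components.
2. We prove that no amplifier can do better, apart from constants, when $n$ is at most a small multiple of $d$. Hence the threshold is $\Theta(d/\log^2d)$.
3. We track the dependence on $k$ in both bounds. We also show that replacing the discrete hidden variable by a Gaussian one makes the threshold independent of $d$.

Section 2 gives the setup and three basic operations. Section 3 presents the amplifier and the lower bound. Section 4 compares different hidden variables, and Section 5 concludes. The Appendix contains all proofs.

## 2 Preliminaries

Write $[n]=\{1,\dots,n\}$, and let $\mathrm{TV}$ denote total variation distance. A sample is identified with the matrix whose rows are its observations. For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ the Frobenius norm, and $\langle\cdot,\cdot\rangle$ the trace inner product. The symbols $c,C$ denote positive absolute constants, and $c_\varepsilon,C_\varepsilon$ depend only on $\varepsilon$. Their values may change between occurrences. We study the class
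$$
\mathcal G_{k,d}=\Big\{\sum_{a=1}^kp_a\,\mathcal N(\mu_a,I_d):\ \mu_a\in\mathbb R^d,\ p_a\ge0,\ \sum_ap_a=1\Big\}.
$$

An *$(n,n+m,\varepsilon)$ amplifier* for a class $\mathcal P$ is a randomized map $\mathcal A$ from $n$ points to $n+m$ points such that, for every $P\in\mathcal P$ and $X\sim P^n$,
$$
\mathrm{TV}\big(\mathrm{Law}(\mathcal A(X)),\,P^{n+m}\big)\le\varepsilon .
$$

**Goal.** For $\mathcal P=\mathcal G_{k,d}$, we seek:

- the *amplification size* $m^*(n)$, the largest $m$ for which an $(n,n+m,\varepsilon)$ amplifier exists;
- the *amplification threshold* $n^*$, the least $n$ with $m^*(n)\ge1$.

An amplifier can discard outputs and pass unused inputs through. Thus every $m\le m^*(n)$ is attainable, and $m^*(n)$ is nondecreasing in $n$.

**Basic operations.** Our procedure combines three known operations.

- **Splitting.** If $x\sim\mathcal N(\mu,I_d)$ and $g\sim\mathcal N(0,I_d)$ are independent, then $x^\pm=(x\pm g)/\sqrt2$ are independent $\mathcal N(\mu/\sqrt2,I_d)$ vectors, and $x=(x^++x^-)/\sqrt2$. This is also called data fission (Leiner et al., 2025).

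- **Regeneration.** Let $X$ have $\ell$ rows, and let $S\subseteq[\ell]$ be nonempty, with row average $\bar x_S$. Independently draw $g_0\sim\mathcal N(0,I_d/|S|)$ and $g_1,\dots,g_m\sim\mathcal N(0,I_d)$. Put $\bar g=(|S|g_0+\sum_{i=1}^m g_i)/(|S|+m)$. The matrix $\mathrm{Reg}(X,S)$ is obtained by adding $g_0-\bar g$ to each row in $S$ and appending the $m$ rows $\bar x_S+g_i-\bar g$. This is the mean-preserving Gaussian amplifier of Axelrod et al. (2024), implemented so that the original residuals are kept.

- **Shuffling.** Artificial points are mixed with real ones in uniformly random order.

**Lemma 2.1 (Regeneration with unequal means).** *Let $X=\Theta+Z$, where $\Theta$ and $S$ are fixed and $Z$ has independent standard normal entries. Let $\Theta'$ be $\Theta$ with $m$ copies of its row average $\bar\Theta_S$ appended. Then $\mathrm{Reg}(X,S)$ is within total variation distance $m\sqrt d/|S|$ of $\Theta'+Z'$, where $Z'$ has independent standard normal entries.*

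**Lemma 2.2 (Shuffling dependent points).** *Let $Q$ be a joint law of $m$ points, and let $\Lambda\ge1$. Suppose that each marginal $Q_J$, $J\subseteq[m]$, satisfies $1+\chi^2(Q_J\|P^{|J|})\le\Lambda^{|J|}$. Shuffle these points with at least $\ell$ independent draws from $P$. The result has $\chi^2$ divergence at most $e^{m^2\Lambda/\ell}-1$ from an i.i.d. sample from $P$.*

**Remark 2.1.** For independent artificial points, Lemma 2.2 is due to Axelrod et al. (2024). We need the extension because our artificial points share a data-dependent error.

## 3 Sample Amplification for Gaussian Mixtures

Section 3.1 describes the amplifier, Section 3.2 gives the lower bound, and Section 3.3 combines them.

### 3.1 Cross-regeneration procedure

If the labels were observed, we could regenerate a single class. A class estimated from the data depends on the noise, so Lemma 2.1 does not apply to it directly. We therefore split the data into two copies and let each copy choose the rows to be regenerated in the other.

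Identify a partition of $[\ell]$ with the orthogonal projection $\Pi$ that averages over each block. The $k$-means partition of $X$ minimizes $\|(I-\Pi)X\|_F$ among partitions with $k$ nonempty blocks. Ties are broken by a fixed rule.

> **Algorithm 1: Cross-regeneration**
>
> **Input:** $n$ observations, the number of components $k$, and the number $m$ of extra points.
>
> 1. Let $X$ contain the first $\ell=\lfloor n/2\rfloor$ observations. Keep the others in reserve.
> 2. Split $X$ into $X^+$ and $X^-$. Draw an index $i_0$ uniformly from $[\ell]$.
> 3. Let $S_1$ be the block containing $i_0$ in the $k$-means partition of $X^+$. Set $Y^-=\mathrm{Reg}(X^-,S_1)$.
> 4. Let $S_2$ be the block containing $i_0$ in the $k$-means partition of the first $\ell$ rows of $Y^-$. Set $Y^+=\mathrm{Reg}(X^+,S_2)$.
> 5. Set $W=(Y^++Y^-)/\sqrt2$.
>
> **Output:** the first $\ell$ rows of $W$, followed by a shuffle of its last $m$ rows with the reserve.

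The procedure needs only that the true means within a typical block are close to each other. The next lemma provides this. It uses the standard least-squares argument; see Even et al. (2024) for closely related bounds.

**Lemma 3.1 (Within-block error).** *Let $\ell\ge k\ge2$. Let $X=\Theta+Z\in\mathbb R^{\ell\times d}$, where $\Theta$ is fixed with at most $k$ distinct rows and $Z$ has independent standard normal entries.*

*(a) The $k$-means partition $\hat\Pi$ satisfies*
$$
\frac1\ell\,\mathbb E\|(I-\hat\Pi)\Theta\|_F^2\le C\rho,\qquad \rho=\sqrt{\frac{kd\log k}{\ell}}+\log k .
$$

*(b) A partition into at most $k$ blocks, computable in polynomial time, satisfies the same bound with $\rho=k(1+\sqrt{d/\ell})$.*

**Theorem 3.1 (Achievability).** *For all $\varepsilon\in(0,1)$, $k\ge2$ and $n,d\ge1$,*
$$
m^*(n)\ \ge\ \Big\lfloor\sqrt n\,\exp\Big\{-C_\varepsilon\Big(\sqrt{\frac{kd\log k}{n}}+\log k\Big)\Big\}\Big\rfloor .
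$$
*Algorithm 1 attains this bound whenever it is positive. With the partition of Lemma 3.1(b), it runs in polynomial time and attains $\lfloor\sqrt n\exp\{-C_\varepsilon k(1+\sqrt{d/n})\}\rfloor$.*

**Remark 3.1.** It is necessary to modify the original observations. Even for a single Gaussian, an amplifier whose output contains its input needs $\Omega(d/\log d)$ observations (Axelrod et al., 2020). For fixed $k$, Algorithm 1 works with $O(d/\log^2d)$.

### 3.2 Lower bound for arbitrary amplifiers

**Theorem 3.2 (Impossibility).** *There are absolute constants $c,C>0$ such that, for $\varepsilon\le1/3$, $k\ge2$ and $k\log k\le n\le ckd$,*
$$
m^*(n)\ \le\ C\sqrt n\,\exp\Big\{-c\sqrt{\frac{kd}{n}}\Big\}.
$$
*For $k=2$, the bound already holds for the subclass $\{\frac12\mathcal N(\mu,I_d)+\frac12\mathcal N(-\mu,I_d):\mu\in\mathbb R^d\}$.*

**Remark 3.2.** We describe the verifier for $k=2$. Draw $\mu$ from a Gaussian prior whose scale is below the clustering threshold. Given a candidate sample $Y$, the verifier computes a multiple of $(YY^\top)^{-1}Y\mu$.

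For a real sample, this vector consists of the hidden signs plus small Gaussian noise. For the output of any amplifier, it equals $Us$ plus similar noise. Here $s$ holds the $n$ hidden signs of the input, and $U$ is an $(n+m)\times n$ matrix of norm at most $1.05$.

At least $m$ rows of $U$ have no entry larger than $3/4$ in absolute value. Each such row produces a value away from $\pm1$ with probability at least about $1/2$. The verifier counts these values with a periodic function, which prevents the amplifier from compensating through the other rows.

### 3.3 The amplification threshold

**Corollary 3.1.** *Fix $\varepsilon\in(0,1/3]$. For all sufficiently large $d$ and all $2\le k\le d^{c_\varepsilon}$,*
$$
c\,\frac{kd}{\log^2d}\ \le\ n^*\ \le\ C_\varepsilon\,\frac{kd\log k}{\log^2d}.
$$
*In particular, for fixed $k\ge2$ we have $n^*=\Theta(d/\log^2d)$. Moreover, for $k\log k\le n\le cd$,*
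$$
\big\lfloor\sqrt n\,e^{-C_{k,\varepsilon}\sqrt{d/n}}\big\rfloor\ \le\ m^*(n)\ \le\ \sqrt n\,e^{-c\sqrt{d/n}},
$$
*where $C_{k,\varepsilon}$ depends only on $k$ and $\varepsilon$.*

**Remark 3.3.** A two-component mixture is a two-state hidden Markov model of length $d$ with identity transitions and time-dependent Gaussian emissions. The $\Omega(d/\log^2d)$ bound therefore applies to the number of trajectories needed to amplify any class of hidden Markov models containing these.

## 4 Comparison of Hidden Variables

Dependence between coordinates does not by itself make amplification hard. Consider $x=s\mu+g$, where $\mu\in\mathbb R^d$ is unknown, $g\sim\mathcal N(0,I_d)$, and $s$ is an independent hidden scalar. A uniform sign and a standard normal $s$ give $x$ the same mean and covariance, but very different thresholds.

**Proposition 4.1.** *For every $d\ge1$ and $n\ge2$, the class $\{\mathcal N(0,I_d+\mu\mu^\top):\mu\in\mathbb R^d\}$ has an $(n,n+1,C/\sqrt n)$ amplifier.*

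Table 1 compares three models, each with a single unknown vector in $\mathbb R^d$.

**Table 1.** Amplification thresholds for $x=s\mu+g$ at a fixed small error.

| Law of $s$ | Threshold | Source |
|---|---|---|
| $\mathcal N(0,1)$ | $O(1)$ | Proposition 4.1 |
| Point mass at $1$ | $\Theta(\sqrt d)$ | Axelrod et al. (2020) |
| Uniform on $\{-1,1\}$ | $\Theta(d/\log^2d)$ | Theorems 3.1 and 3.2 |

## 5 Conclusions

We have determined the order of the amplification threshold for mixtures of any fixed number of identity-covariance Gaussians. One hidden bit raises it from $\sqrt d$ to $d/\log^2d$, and regenerating a fitted cluster attains this order in polynomial time.

Our bounds leave a factor $\log k$ when the number of components grows. They also do not determine $m^*(n)$ for $n\gg d$, where the mixture can be learned. Closing these gaps and allowing unknown covariances remain open.

## Appendix

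A *standard Gaussian matrix* has independent $\mathcal N(0,1)$ entries. We use four standard facts.

- **(F1)** $\mathbb P(|\chi_q^2-q|>2\sqrt{qx}+2x)\le2e^{-x}$ (Laurent and Massart, 2000).
- **(F2)** For a standard Gaussian $\ell\times d$ matrix $Z$ with $\ell\le d$, all singular values lie within $\sqrt\ell+x$ of $\sqrt d$, except with probability $2e^{-x^2/2}$ (Davidson and Szarek, 2001). Consequently, $\mathbb E\|ZZ^\top-dI\|\le C(\sqrt{\ell d}+\ell)$ for all $\ell,d$.
- **(F3)** If $h$ has density proportional to $e^{-\Phi}$ with $\nabla^2\Phi\succeq I/v$, then $\mathrm{Var}f(h)\le v\,\mathbb E\|\nabla f(h)\|^2$ (Brascamp and Lieb, 1976).
- **(F4)** The density of $\mathcal N(0,\sigma^2)$ modulo $2$ is even and decreasing on $[0,1]$. Indeed, by Jacobi's triple product it is proportional to $\prod_{j\ge1}(1+2q^{2j-1}\cos\pi x+q^{4j-2})$, where $q=e^{-\pi^2\sigma^2/2}$.

### A.1 Proof of Lemma 2.1

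The output has mean $\Theta'$, and rows outside $S$ are unchanged. Let $z_j$ be the rows of $Z$. The vectors $z_j-\bar z_S+g_0$ for $j\in S$, together with $g_1,\dots,g_m$, are independent standard Gaussian vectors. They have average $\bar g$ and are independent of $\bar z_S$. The noise in the affected output rows is obtained from them by subtracting $\bar g$ and adding $\bar z_S$.

In each of the $d$ coordinates, this noise has covariance
$$
I+\Big(\frac1{|S|}-\frac1{|S|+m}\Big)\mathbf 1\mathbf 1^\top .
$$
One eigenvalue is $1+x$, where $x=m/|S|$, and the others are $1$. The Kullback–Leibler divergence from standard noise is $\frac d2\{x-\log(1+x)\}\le dx^2/4$. Pinsker's inequality completes the proof. ∎

### A.2 Proof of Lemma 2.2

Let $N\ge\ell+m$ be the total number of points, and let $f=dQ/dP^m$. The shuffled sample has density $\mathbb E_\iota f(x_{\iota(1)},\dots,x_{\iota(m)})$ with respect to $P^N$, where $\iota:[m]\to[N]$ is a uniform injection.

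Consider two injections whose images share $j$ points. Integrating out the unshared coordinates and applying Cauchy–Schwarz bounds the integral of the product of their densities by $\Lambda^j$. For independent injections, $\mathbb E\binom ji\le\binom mi(m/N)^i$. Hence
$$
1+\chi^2\le\mathbb E\Lambda^j=\sum_i(\Lambda-1)^i\,\mathbb E\binom ji\le\Big(1+\frac{m\Lambda}N\Big)^m\le e^{m^2\Lambda/\ell}.\qquad∎
$$

### A.3 Proof of Lemma 3.1

Choose a partition $\Pi_0$ with $k$ nonempty blocks and $\Pi_0\Theta=\Theta$. Write $\Delta_\Pi=\|(I-\Pi)\Theta\|_F$.

**(a)** Optimality of $\hat\Pi$ gives
$$
0\le\|\hat\Pi X\|_F^2-\|\Pi_0X\|_F^2=-\Delta_{\hat\Pi}^2-2\langle(I-\hat\Pi)\Theta,Z\rangle+\|\hat\Pi Z\|_F^2-\|\Pi_0Z\|_F^2 .
$$
Define
$$
\zeta_1=\max_{\Pi:\Delta_\Pi>0}\frac{|\langle(I-\Pi)\Theta,Z\rangle|}{\Delta_\Pi},\qquad \zeta_2=\max_\Pi\big|\|\Pi Z\|_F^2-kd\big|,
$$
where an empty maximum is zero. Then $\Delta_{\hat\Pi}^2\le2\Delta_{\hat\Pi}\zeta_1+2\zeta_2$, so $\Delta_{\hat\Pi}^2\le4\zeta_1^2+4\zeta_2$.

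There are at most $k^\ell$ partitions. Each ratio in $\zeta_1$ is the absolute value of a standard normal, and each $\|\Pi Z\|_F^2$ is $\chi^2_{kd}$. A union bound and (F1) give
$$
\mathbb E\zeta_1^2\le C\ell\log k,\qquad\mathbb E\zeta_2\le C\big(\sqrt{kd\,\ell\log k}+\ell\log k\big).
$$

**(b)** Let $V$ be the projection onto the row space of $\Theta$. Put $B=\Theta+ZV$ and $H=Z(I-V)Z^\top-dI$, so that $XX^\top-dI=BB^\top+H$. Form $\hat G$ from $XX^\top-dI$ by keeping the positive parts of its $k$ largest eigenvalues and discarding the rest.

By Weyl's inequality, $\|\hat G-BB^\top\|\le2\|H\|$. This difference has rank at most $2k$, so every partition satisfies
$$
\big|\langle I-\Pi,\hat G\rangle-\|(I-\Pi)B\|_F^2\big|\le4k\|H\|.
$$
The quantity $\langle I-\Pi,\hat G\rangle$ is the $k$-means cost of the rows of $\hat G^{1/2}$. Let $\hat\Pi$ minimize it within a constant factor, which takes polynomial time (Kanungo et al., 2004). Comparison with $\Pi_0$ gives $\Delta_{\hat\Pi}^2\le C(\|ZV\|_F^2+k\|H\|)$. By (F2) and $k\le\ell$, the expectation is at most $Ck(\ell+\sqrt{\ell d})$. ∎

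### A.4 Proof of Theorem 3.1

Let $\rho$ be as in the relevant part of Lemma 3.1, and put $\delta=\varepsilon/8$. In both cases,
$$
\rho\ge\log2,\qquad k\le e^\rho,\qquad\sqrt{d/\ell}\le e^\rho. \tag{A.1}
$$
We may assume $m\ge1$. By taking $C_\varepsilon$ large, we may then assume that $\ell\ge k$ and $m\le\sqrt\ell\,e^{-A\rho}$, where $A=A(\varepsilon)$ is as large as we wish.

Let $a=(a_1,\dots,a_\ell)$ be the hidden labels of $X$. Let $\Theta$ have rows $\theta_j=\mu_{a_j}/\sqrt2$. Then $X^\pm=\Theta+Z^\pm$, where $Z^\pm$ are standard Gaussian matrices and $a,i_0,Z^+,Z^-$ are independent. Write $\Theta[\nu]$ for $\Theta$ with $m$ copies of the row $\nu$ appended. The subscripts "old" and "new" refer to the first $\ell$ and last $m$ rows.

**Step 1: the first regeneration.** Blocks of size below $\delta\ell/k$ cover at most $\delta\ell$ indices. Hence $\mathbb P(|S_1|<\delta\ell/k)\le\delta$. Apply Lemma 2.1 conditionally on $(a,i_0,Z^+)$. At a total variation cost of at most
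$$
\eta=\delta+\frac{mk\sqrt d}{\delta\ell},
$$
we may replace $Y^-$ by $\Theta[\nu_1]+\Xi^-$. Here $\nu_1=\bar\Theta_{S_1}$, and $\Xi^-$ is a standard Gaussian matrix independent of $(a,i_0,Z^+)$. We analyse the rest of the algorithm after this replacement.

**Step 2: the second regeneration.** The set $S_2$ is now a function of $\mathcal H=(a,i_0,\Xi^-_{\rm old})$, which is independent of $Z^+$. Apply Lemma 2.1 conditionally on $\mathcal H$ and take a maximal coupling. This gives a standard Gaussian matrix $\Xi^+$, independent of $\mathcal H$, such that
$$
Y^+=\Theta[\nu_2]+\Xi^+,\qquad\nu_2=\bar\Theta_{S_2},
$$
except with probability $\eta$. The coupling uses only $\mathcal H$, $Y^+$ and fresh randomness. Therefore $\Xi^-_{\rm new}$ is independent of $(\mathcal H,Z^+,\Xi^+)$.

**Step 3: the error in the new rows.** Put $v=\nu_1+\nu_2-2\theta_{i_0}$. Each of the two partitions is computed from $\Theta$ plus standard noise, independently of $i_0$. Lemma 3.1 thus gives $\mathbb E\|v\|^2\le C\rho$. Set $B=C\rho/\delta$ and $\bar v=v\,\mathbf 1\{\|v\|^2\le B\}$. Then $\mathbb P(\bar v\ne v)\le\delta$.

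Write $a_*=a_{i_0}$. At a total cost of $2\eta+\delta$, we may replace $W$ by
$$
\hat W_{\rm old}=\sqrt2\,\Theta+\frac{\Xi^+_{\rm old}+\Xi^-_{\rm old}}{\sqrt2},\qquad
\hat W_{\rm new}=\mathbf 1\mu_{a_*}^\top+\frac{\Xi^+_{\rm new}+\Xi^-_{\rm new}+\mathbf 1\bar v^\top}{\sqrt2}.
$$
The matrix $\hat W_{\rm old}$ has law exactly $P^\ell$.

**Step 4: hiding the new rows.** Condition on $(\mathcal H,\Xi^+_{\rm old})$, which determines $\hat W_{\rm old}$ and $a_*$. Except with probability $\delta$, we have $p_{a_*}\ge\delta/k$.

Under this conditioning, $\Xi^+_{\rm new}$ is standard Gaussian, although it may be dependent on $\bar v$. The matrix $\Xi^-_{\rm new}$ is standard Gaussian and independent of both. Given $(\Xi^+_{\rm new},\bar v)$, shifting $j$ rows of $\Xi^-_{\rm new}$ by $\bar v$ gives $1+\chi^2=e^{j\|\bar v\|^2}\le e^{jB}$ relative to the unshifted rows. By data processing, the conditional law $Q_J$ of any $j$ rows of $\hat W_{\rm new}$ satisfies
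$$
1+\chi^2\big(Q_J\,\|\,\mathcal N(\mu_{a_*},I_d)^j\big)\le e^{jB}.
$$
Since $P\ge p_{a_*}\mathcal N(\mu_{a_*},I_d)$, Lemma 2.2 applies with $\Lambda=ke^B/\delta$.

Using $\mathrm{TV}\le\sqrt{\chi^2}$, the total error is at most
$$
4\delta+\frac{2mk\sqrt d}{\delta\ell}+\sqrt{e^{m^2\Lambda/\ell}-1}.
$$
By (A.1), $mk\sqrt d/\ell\le e^{(2-A)\rho}$ and $m^2\Lambda/\ell\le\delta^{-1}e^{(1+C/\delta-2A)\rho}$. For large $A$, the error is at most $8\delta=\varepsilon$. ∎

### A.5 Auxiliary lemmas for the lower bound

Let $\omega(t)$ be the distance from $t$ to the nearest odd integer. Define
$$
\psi(t)=\mathbf 1\{\omega(t)>0.05\},\qquad b(\sigma)=\mathbb E\,\psi(1+\sigma\xi),\quad\xi\sim\mathcal N(0,1).
$$
The first lemma uses the Gaussian decomposition of an Ising measure, as in Bauerschmidt and Bodineau (2019).

**Lemma A.1.** *Let $s\in\{\pm1\}^n$ have probabilities proportional to $\exp(s^\top Js/2)$, where $0\prec J\preceq\kappa I$ and $\kappa\le1/2$. There is a coupling with a uniform sign vector $s'$ such that $\mathbb E\langle u,s-s'\rangle^2\le5\sqrt\kappa\,\|u\|^2$ for all $u$.*

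*Proof.* Given $s$, draw $h\sim\mathcal N(Js,J)$. The joint density is proportional to $\exp(-h^\top J^{-1}h/2+h^\top s)$. Given $h$, the signs are therefore independent with means $\tanh h_j$.

The marginal density of $h$ is proportional to $e^{-h^\top J^{-1}h/2}\prod_j\cosh h_j$. It is even, and the Hessian of its negative logarithm is at least $(1/\kappa-1)I\succeq I/(2\kappa)$. By symmetry and (F3),
$$
\mathbb Eh_j^2\le2\kappa,\qquad\mathbb E\langle u,\tanh h\rangle^2\le2\kappa\|u\|^2 .
$$
Given $h$, couple each $s_j$ to a uniform sign $s'_j$, independently over $j$, with disagreement probability $|\tanh h_j|/2$. Then
$$
\mathbb E[\langle u,s-s'\rangle^2\mid h]\le\langle u,\tanh h\rangle^2+2\sum_ju_j^2|h_j|.
$$
The expectation is at most $(2\kappa+2\sqrt{2\kappa})\|u\|^2\le5\sqrt\kappa\,\|u\|^2$. ∎

The next lemma is an elementary relative of the theorem of Friedgut, Kalai and Naor (2002).

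**Lemma A.2.** *If $\|u\|_\infty\le3/4$ and $s'$ is a uniform sign vector, then $\mathbb P\{\omega(\langle u,s'\rangle)\le0.1\}\le1/2$.*

*Proof.* On this event $|\langle u,s'\rangle|\ge0.9$. So there is a first index $j$ at which the partial sum $w=\sum_{i\le j}u_is'_i$ exceeds $0.1$ in absolute value, and $0.1<|w|\le0.85$.

Flip all signs after $j$. This map is an involution on the sign vectors that have such an index, and the old and new totals add up to $2w$. If both totals were within $0.1$ of odd integers, then $w$ would be within $0.1$ of an integer, which is false. The map therefore sends the event injectively into its complement. ∎

**Lemma A.3.** *Let $t$ be a Gaussian vector with arbitrary means, standard deviations $\sigma_i>0$, and a correlation matrix of norm at most $2$. Put $R=\sum_i\psi(t_i)$ and $G_0=\sum_ib(\sigma_i)$. For $x>0$,*
$$
\mathbb P(R<G_0-x)\le2G_0/x^2 .
$$
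*If every mean is $\pm1$, then also $\mathbb P(R\ge G_0+x)\le2G_0/x^2$.*

*Proof.* By (F4), the function $a\mapsto\mathbb E\psi(a+\sigma\xi)$ is minimized at the odd integers. Thus $G:=\mathbb ER\ge G_0$, with equality when all means are $\pm1$.

Let $\Gamma$ be the correlation matrix, and $\Gamma^{\circ q}$ its entrywise $q$th power. The Schur product theorem gives $\Gamma^{\circ q}\preceq(2I)\circ\Gamma^{\circ(q-1)}=2I$ for $q\ge1$. Expand each $\psi(t_i)$ in normalized Hermite polynomials of the standardized $t_i$. Let $\alpha_q$ be the vector of degree-$q$ coefficients. Then
$$
\mathrm{Var}R=\sum_{q\ge1}\alpha_q^\top\Gamma^{\circ q}\alpha_q\le2\sum_i\mathrm{Var}\,\psi(t_i)\le2G .
$$
Chebyshev's inequality gives the second claim. The first is trivial if $x\ge G_0$. Otherwise its probability is at most $2G/(G-G_0+x)^2$, which decreases in $G$ on $[G_0,\infty)$. ∎

### A.6 Proof of Theorem 3.2

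Put
$$
K=\lfloor k/2\rfloor,\qquad L=\frac{50n}k,\qquad\gamma=\sqrt{\frac Ld},\qquad r=\frac\beta\gamma,\qquad \bar b=2e^{-r/1600},
$$
so that $Lr/d=\beta\gamma$. Choose the absolute constant $\beta$ small, and then the constant $c$ in the condition $n\le ckd$ small, so that
$$
\beta\le\tfrac1{26},\qquad\gamma\le0.005,\qquad 6\sqrt{13\beta}+\frac2r\le2.5\cdot10^{-5},\qquad\bar b\le10^{-6}. \tag{A.2}
$$
We show that any $(n,n+m,1/3)$ amplifier with $1\le m\le n$ satisfies
$$
m^2\le3\cdot10^5\,n\bar b. \tag{A.3}
$$
By (A.2), this excludes $m=n$, and hence every larger $m$. Since $r=\beta\sqrt{kd/(50n)}$, the theorem follows. Write $N=n+m\le2n$.

**Step 1: the prior.** Draw $\mu_1,\dots,\mu_K$ independently from $\mathcal N(0,(r/d)I_d)$. Consider a *grouped model* in which an observation is $(l,s\mu_l+g)$. The group $l$ is uniform on $[K]$ and is observed. The sign $s$ is uniform and hidden, and $g\sim\mathcal N(0,I_d)$.

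For fixed centres $c_l$, the map $(l,x)\mapsto c_l+x$ turns this model into a member of $\mathcal G_{k,d}$. Choose the centres so far apart that nearest-centre decoding inverts the map on $N$ real observations with probability at least $0.999$, averaged over the prior. For $K=1$, take $c_1=0$.

Encoding, amplifying and decoding gives a randomized map $X\mapsto Y$ for the grouped model. Let $\mathbb P_1$ denote the resulting experiment. Let $\mathbb P_0$ denote the experiment in which $Y$ is a real sample of size $N$. The two laws of $(\mu,Y)$ are within total variation distance $0.335$.

Write $X_l,Y_l$ for the data matrices of group $l$, and $n_l,N_l$ for their numbers of rows. Call a dataset *regular* if each group has at most $L$ rows and each group's Gram matrix has all eigenvalues in $[(1-6\gamma)d,(1+6\gamma)d]$.

A real sample of size at most $2n$ is regular with probability at least $0.999$, for the following reason. Each group size is binomial with mean at most $6n/k\le L/e^2$, so it exceeds $L$ with probability at most $e^{-L}$. Given the signs $s_l$, the matrix of group $l$ has the law of $(I+\frac rds_ls_l^\top)^{1/2}Z$, with $Z$ standard Gaussian. By (F2), except with probability $2e^{-L/2}$, its Gram eigenvalues lie between $(1-2\gamma)^2d$ and $(1+2\gamma)^2(1+\beta\gamma)d\le(1+6\gamma)d$. Since $L\ge50\log k$, the total failure probability is at most $3Kk^{-25}<0.001$.

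**Step 2: the posterior.** Put $\tau_l=(d/r+n_l)^{-1}$. Let $s=(s_l)$ be the hidden signs of the input. Given $(X,s)$, the means are independent, with
$$
\mu_l\sim\mathcal N(\tau_lX_l^\top s_l,\ \tau_lI_d). \tag{A.4}
$$
Integrating out the means gives
$$
\mathbb P(s\mid X)\propto\exp\Big\{\frac12\sum_l\tau_l\,s_l^\top X_lX_l^\top s_l\Big\}.
$$
Subtracting a multiple of the identity from each block does not change this distribution. For regular $X$, take the blocks $\tau_l\{X_lX_l^\top-(1-7\gamma)dI\}$. They are positive definite, with norm at most $13\gamma r=13\beta$. Thus Lemma A.1 applies with $\kappa=13\beta$.

The amplifier sees only $X$. These posterior formulas therefore remain valid after conditioning on its output $Y$ as well.

**Step 3: the verifier.** Reject if $Y$ is not regular. Otherwise put $\tau'_l=(d/r+N_l)^{-1}$ and, for each nonempty group, compute
$$
t^{(l)}=\frac1{\tau'_l}(Y_lY_l^\top)^{-1}Y_l\mu_l,\qquad\Sigma_l=\frac1{\tau'_l}(Y_lY_l^\top)^{-1}.
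$$
Let $t\in\mathbb R^N$ be the concatenation of the $t^{(l)}$, and let $\sigma_i^2$ be the corresponding diagonal entries of the $\Sigma_l$. Reject if
$$
T:=\sum_{i=1}^N\{\psi(t_i)-b(\sigma_i)\}\ \ge\ \frac m{50}.
$$
Regularity gives $\sigma_i^2\le(1+\beta\gamma)/\{r(1-6\gamma)\}\le1.1/r$. It also bounds the norm of the correlation matrix of each $\Sigma_l$ by $(1+6\gamma)/(1-6\gamma)\le2$. By the Gaussian tail bound, $b(\sigma)\le\bar b$ whenever $\sigma^2\le2/r$.

Under $\mathbb P_0$, apply (A.4) to $Y$ and its own hidden signs. Conditionally on these, $t^{(l)}$ is Gaussian with covariance $\Sigma_l$, and its mean is the sign vector of group $l$. Lemma A.3 yields
$$
\mathbb P_0(\text{reject})\le0.001+q,\qquad q:=\frac{5000N\bar b}{m^2}. \tag{A.5}
$$

**Step 4: the structure of an amplified sample.** Work under $\mathbb P_1$, and condition on a pair $(X,Y)$ of regular datasets. Put $\lambda_l=\tau_l/\tau'_l$. Then
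$$
|\lambda_l-1|\le|N_l-n_l|\,r/d\le\beta\gamma. \tag{A.6}
$$
By (A.4), given $s$, the vectors $t^{(l)}$ are independent, with
$$
t^{(l)}\sim\mathcal N(U_ls_l,\ \lambda_l\Sigma_l),\qquad U_l=\lambda_l(Y_lY_l^\top)^{-1}Y_lX_l^\top .
$$
Every coordinate has conditional variance at most $2/r$, and
$$
\|U_l\|\le(1+\beta\gamma)\sqrt{\frac{1+6\gamma}{1-6\gamma}}\le1.05 .
$$
Since $2(3/4)^2>1.05^2$, each column of $U_l$ has at most one entry larger than $3/4$ in absolute value. So at least $(N_l-n_l)_+$ rows of $U_l$ have no such entry. If $n_l=0$, we regard all rows as zero.

Choose a set $D\subseteq[N]$ of such rows, depending only on $(X,Y)$, with
$$
|D|=M:=\sum_l(N_l-n_l)_+\ge m .
$$
Note that $\sum_l|N_l-n_l|=2M-m\le2M$.

**Step 5: the rows in $D$.** For $i\in D$, let $u_i\in\mathbb R^n$ be the corresponding row, extended by zeros. Take the coupling $(s,s')$ of Lemma A.1. Since $\|u_i\|\le1.05$, (A.2) gives
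$$
\mathbb E(t_i-\langle u_i,s'\rangle)^2\le6\sqrt{13\beta}+\frac2r\le0.01\cdot0.05^2 .
$$
The function $\omega$ is $1$-Lipschitz. Lemma A.2 and Markov's inequality therefore give $\mathbb P\{\psi(t_i)=1\}\ge0.49$. As $\sum_{i\in D}\psi(t_i)\le M$, it follows that
$$
\mathbb P\Big\{\sum_{i\in D}\psi(t_i)\ge\frac M{10}\Big\}\ge\frac{0.49-0.1}{0.9}>0.43. \tag{A.7}
$$

**Step 6: the other rows.** Let $l(i)$ be the group of row $i$, and put
$$
G_0=\sum_{i\notin D}b\big(\sqrt{\lambda_{l(i)}}\,\sigma_i\big)\le N\bar b .
$$
Applying Lemma A.3 conditionally on $s$ gives
$$
\mathbb P\Big\{\sum_{i\notin D}\psi(t_i)<G_0-\frac m{50}\Big\}\le q. \tag{A.8}
$$
Pinsker's inequality gives $|b(\sqrt\lambda\,\sigma)-b(\sigma)|\le|\lambda-1|$ for $\lambda\ge1/2$. Together with (A.6) and (A.2), this implies
$$
\sum_{i=1}^Nb(\sigma_i)-G_0\le M\bar b+\sum_lN_l|\lambda_l-1|\le M(\bar b+2\beta\gamma)\le\frac M{50}.
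$$
By (A.7) and (A.8), with conditional probability at least $0.43-q$,
$$
T\ge\frac M{10}-\frac m{50}-\frac M{50}\ge\frac m{50}.
$$

**Step 7: conclusion.** An irregular $Y$ is always rejected, and $X$ is irregular with probability at most $0.001$. Hence $\mathbb P_1(\text{reject})\ge0.429-q$. Comparing with (A.5) gives $0.428-2q\le0.335$, so $q\ge0.046$. Since $N\le2n$, this proves (A.3). ∎

### A.7 Proof of Corollary 3.1

For the upper bound, take $n=\lceil Akd\log k/\log^2d\rceil$ in Theorem 3.1. The exponent there has absolute value at most $C_\varepsilon(A^{-1/2}+c_\varepsilon)\log d$. This is at most $\frac14\log d$ when $A$ is large and $c_\varepsilon$ is small. For large $d$ we have $\sqrt n\ge d^{1/4}$, so $m^*(n)\ge1$.

For the lower bound, take $n=\lfloor akd/\log^2d\rfloor$, where $a$ is a small absolute constant. For large $d$ and $k\le d$, Theorem 3.2 applies and gives $m^*(n)\le Cd^{\,1-c/\sqrt a}<1$. Monotonicity of $m^*$ gives $n^*>n$.

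The final display of the corollary follows from the two theorems by absorbing constant factors into the exponents, using $d/n\ge1/c$. ∎

### A.8 Proof of Proposition 4.1

Append one $\mathcal N(0,I_d)$ row to the data matrix. Then multiply on the left by an independent Haar orthogonal matrix of order $n+1$.

For the analysis, choose an orthonormal basis of $\mathbb R^d$ in which $\mu$ is a multiple of the first vector. Columns $2,\dots,d$ of the output are standard Gaussian and independent of the first column, as in a real sample. The first column is spherically symmetric. After division by $1+\|\mu\|^2$, its squared norm has the law of
$$
\chi_n^2+\frac{\chi_1^2}{1+\|\mu\|^2},
$$
with independent summands. For a real sample, the corresponding law is that of $\chi_n^2+\chi_1^2$.

For $n\ge2$, the $\chi_n^2$ density is unimodal and bounded by $C/\sqrt n$. Shifting it by $h$ therefore changes it by at most $C|h|/\sqrt n$ in total variation. Conditioning on $\chi_1^2$ and taking expectations proves the claim. ∎
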